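# The Coarsest Inclusion Ordering for Bounded Timed-Arc Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** David, Jacobsen, Jacobsen and Srba prune the forward search of a bounded timed-arc Petri net by an inclusion ordering on symbolic markings. We determine the coarsest sound ordering among those that may use the intervals and invariants a single token can meet, but not the way tokens synchronise. Unlike the optimal LU-abstraction of timed automata, it is not induced by a timed simulation. On one fixed net with up to $k$ tokens it stores $O(k^3)$ symbolic markings, whereas every search based on timed simulation stores $2^{\Omega(k)}$, even with symmetry reduction. We then prove a dichotomy for each fixed net with closed intervals and invariants. On zones of the kind produced by the search, either the ordering is decidable with $O(k^2)$ arithmetic operations, or it is coNP-complete once the constants of the net are multiplied by a fixed factor. A place with a single arc labelled $[5,6]$ is already hard, and it becomes easy when given the invariant $[0,6]$.

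## 1 Introduction

Forward analysis of a timed system enumerates zones and discards those subsumed by zones already found. Its cost depends on how coarse the subsumption is and how quickly it can be tested. For timed automata with given lower and upper bounds on the clocks, both questions are settled: the LU-simulation gives the coarsest sound abstraction, and it has a quadratic test [12].

We study these questions for timed-arc Petri nets (TAPN). The algorithm of David, Jacobsen, Jacobsen and Srba [8] uses an ordering $\sqsubseteq$ that combines maximum constants, renaming of tokens and surplus tokens. Its authors ask for an abstraction that is as coarse as possible, and propose LU-extrapolation as a next step. One might expect LU-simulation with renaming and surplus tokens to be the limit. It is not, because anonymous tokens can exchange roles in a way that depends on the future of the run.

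We prove three results.

- We characterise the coarsest ordering $\preceq$ that is sound given the intervals and invariants that individual tokens can meet (Theorem 4.3).
- We give a fixed net on which $\preceq$ saves an exponential factor over all orderings and extrapolations based on timed simulation, for every search order (Theorem 5.1).
- We identify a decidable property of places, called tameness, that determines the cost of $\preceq$ on zones that are closed under delay and order the tokens of each place by age. For a fixed net with only tame places the test is quadratic (Theorem 6.4). For every other closed net it is coNP-complete after a fixed rescaling (Theorem 7.4).

**Related work.** LU-abstractions are due to Behrmann et al. [3]. From Herbreteau, Srivathsan and Walukiewicz [12] we take three ideas: proving optimality with a testing context, replacing extrapolation by an inclusion test, and reducing that test to pairs of clocks. Their clocks have names, so no matching problem arises there.

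Hendriks et al. [10] used the order of clocks in reachable zones for symmetry reduction. Describing a symbolic state by its future firing times is the idea behind the state classes of time Petri nets [4]; see [6] for their symmetry reduction. Our exchange argument is related to the first-enabled-first-fired policy of Boucheneb, Lime and Roux [5].

Zones with anonymous clocks appear in [1, 2]. The closest complexity result is by Bouyer, Srivathsan and Vishwanath [7], who show that non-entailment between zones of one-clock alternating timed automata is NP-hard and in $\Sigma_2^p$. Their entailment resembles the special case of $\preceq$ with punctual intervals and surplus tokens. Our lower bound needs neither feature, uses fixed constants, and covers all closed nets outside the quadratic case.

## 2 Timed-Arc Petri Nets

We use the model of [8]. A TAPN $N$ has a finite set $P$ of places and a finite set of transitions. Input arcs carry intervals with endpoints in $\mathbb N_0\cup\{\infty\}$. Each place $p$ has an *invariant* $\iota(p)$, which is such an interval containing $0$. A *marking* $\mu=(pl,v)$ gives each of finitely many tokens $i$ a place $pl(i)$ and a real age $v(i)\in\iota(pl(i))$. We omit the pseudo-place in which [8] keeps unused tokens.

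A delay increases all ages equally, subject to the invariants. A transition fires by taking, along each of its normal and transport input arcs, a token whose age lies in the interval of the arc. Places joined to it by *inhibitor arcs* must be empty. A token taken by a *transport arc* moves to the paired output place and keeps its age, which must satisfy the invariant there. Other input tokens disappear, and normal output arcs create tokens of age $0$.

A marked net is *$k$-bounded* if no reachable marking has more than $k$ tokens. A net is *closed* if all its intervals and invariants contain their finite endpoints. For a positive integer $\lambda$, the net $\lambda N$ has all constants multiplied by $\lambda$.

Queries have the form $\mathsf{EF}\,\psi$, where $\psi$ is a positive Boolean combination of comparisons between token counts and constants. Throughout, we fix a set $P_{inc}\subseteq P$ of places in which surplus tokens are allowed. These places must have invariant $[0,\infty)$ and no outgoing inhibitor arcs. A predicate $\psi$ is *admissible* if places of $P_{inc}$ occur in it only in the forms $p\ge n$ and $p>n$.

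Let $gc$ be the largest finite constant of $N$. As in [8], put $mc(p)=gc$ if $p$ has an outgoing transport arc. Otherwise $mc(p)$ is the largest finite constant in $\iota(p)$ and on the arcs leaving $p$. Two ages are *equivalent in $p$* if they are equal or both exceed $mc(p)$.

## 3 Symbolic Semantics

A *zone* is a set of valuations defined by strict or non-strict integer bounds on ages and on their differences. It is represented by a canonical difference bound matrix (DBM). We use two standard facts, which also hold for real bounds.

- **(Z1)** Zones are closed under intersection and projection. The componentwise maximum of two points of a zone lies in the zone.
- **(Z2)** Suppose that adding bounds on single ages makes a nonempty zone empty. Then either one new bound alone does so, or a new upper bound on some $v(i)$ and a new lower bound on some $v(j)$ contradict the canonical upper bound on $v(j)-v(i)$.

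The second fact holds because a simple negative cycle visits the zero clock at most once.

A *symbolic marking* is a pair $M=(pl,W)$ with $W$ a nonempty zone respecting the invariants. We identify it with its set of markings, and write $M\models\mathsf{EF}\,\psi$ if some member can reach $\psi$. A *successor* of $M$ is obtained by firing one transition with one choice of tokens and then allowing all delays. The initial symbolic marking consists of the delays of an initial marking with all ages $0$.

**Definition.** A symbolic marking is *standard* if it is closed under delay and the tokens of each place can be numbered so that their ages are nondecreasing in every valuation of the zone.

Without extrapolation, every reachable symbolic marking is standard: number the tokens from the most recently created one. We always use such a numbering.

The *forward search* is Algorithm 2 of [8], with a preorder on symbolic markings as a parameter. It discards a new symbolic marking that lies below a stored one. Otherwise it stores the new one and removes those below it. It answers YES on finding $\psi$, and NO when all stored symbolic markings have been expanded. By transitivity, whatever has been generated stays below something stored. This has two consequences.

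- **(S1)** The search never inserts two equivalent symbolic markings.
- **(S2)** If it answers NO, no member of the final list satisfies $\psi$. Moreover, the initial symbolic marking and all successors of members of that list lie below members of that list.

We also recall the ordering of [8]. Set aside each token in a place $p\in P_{inc}$ that is older than $mc(p)$ throughout the zone, or whose place has only normal outgoing arcs labelled $[0,\infty)$. Then $M\sqsubseteq M'$ holds if:

1. in each place, $M'$ has at least as many tokens set aside as $M$; and
2. there is a place-preserving bijection of the remaining tokens under which every valuation of $M$ is tokenwise equivalent to some valuation of $M'$.

## 4 The Coarsest Inclusion Ordering

Consider a place with two outgoing normal arcs, labelled $[0,5]$ and $[5,\infty)$, and two zones for its tokens:
$$W=\{0\le x_1\le x_2,\ x_2\ge1\},\qquad W'=\{x_1\ge0,\ x_2-x_1\ge1\}.$$
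After a delay of $4$, the point $(1,1)\in W$ can send both tokens along either arc. No point of $W'$ has both options.

Nevertheless $W'$ can reproduce every run from $W$. It uses $(0,1)$ if only the first arc is taken, $(5,6)$ if only the second is taken, and $(0,5)$ if both are. In the last case the tokens may have to exchange roles, which named clocks cannot do. This suggests comparing zones by the futures they allow.

**Definition (Route and Window).** A *route* of $p$ is a sequence of intervals $I_1,\dots,I_n$, with $n\ge1$, for which there are places $p=p_1,\dots,p_n$ such that:

- for $j<n$, $I_j$ is the intersection of $\iota(p_j)$ with the interval of a transport arc leading from $p_j$ to $p_{j+1}$;
- $I_n$ is $\iota(p_n)$, or its intersection with the interval of a normal arc leaving $p_n$.

A *window* of $p$ is a nonempty set
$$\{x\ge0\mid x+t_j\in I_j\text{ for all }j\}$$
given by a route of $p$ and times $0\le t_1\le\dots\le t_n$. We call the pairs $(I_j,t_j)$ its *tests*.

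Intuitively, a window consists of the present ages that fit one particular future of a token.

**Lemma 4.1.**

1. Every window of $p$ is a subinterval of $\iota(p)$, and $\iota(p)$ is itself a window.
2. If $J$ is a window and $d\ge0$, then the *shift* $(J-d)\cap[0,\infty)$ is a window or is empty.
3. Ages equivalent in $p$ belong to the same windows of $p$.
4. Every window is given by a route of length at most $3|P|$.

**Proof.** The first three claims follow from the definitions, since invariants are downward closed. For the fourth, mark two tests that give the strongest lower and the strongest upper bound. If $p_i=p_j$ with $i<j$ and the tests $i,\dots,j-1$ are unmarked, delete these tests. The result is a route with the same window. When no deletion is possible, cutting after the marked tests leaves at most three segments, none of which repeats a place. ∎

**Definition (Demand Ordering).** A *demand* specifies a finite multiset of windows for each place. A marking *meets* it if, in each place, the windows can be assigned to distinct tokens whose ages they contain, with no token outside $P_{inc}$ left unassigned. A symbolic marking meets a demand if one of its members does. We write $M\preceq M'$ if $M'$ meets every demand that $M$ meets.

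The relation $\preceq$ is a preorder. It contains $\sqsubseteq$: extend the bijection injectively to the tokens set aside, and observe that corresponding tokens lie in the same windows.

Demands involve real times, while nets have only integer constants. The next lemma shows that this causes no loss.

**Lemma 4.2.** Let $t_1,\dots,t_L$ be the times of all tests in a demand, and put $t_0=0$. For fixed routes, whether $M$ meets the demand depends only on which inequalities $t_e-t_f\le c$, with $c\in\mathbb Z$, hold.

**Proof.** Fix an assignment of routes to tokens. The zone and the tests form a system of integer difference constraints in the variables $t_e$ and $-v(i)$. By (Z1), eliminating $v$ leaves such a system in the $t_e$. Its strict inequalities are negations of non-strict ones. ∎

We now specify what an ordering may know about the net.

**Definition (Variant).** A *variant* of $N$ is a TAPN whose places include $P$, with the same invariants on $P$ and no inhibitor arcs leaving $P_{inc}$, in which every route of a place $p\in P$ is also a route of $p$ in $N$.

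**Theorem 4.3.** Let $M,M'$ be symbolic markings of $N$, with $M'$ closed under delay. The following are equivalent.

1. $M\preceq M'$.
2. In every variant of $N$ and for every admissible $\psi$, $M\models\mathsf{EF}\,\psi$ implies $M'\models\mathsf{EF}\,\psi$.

When they hold, the run from $M'$ can be chosen with the same delays and transitions as the run from $M$.

**Proof.** Assume (1), and take a run of a variant from $\mu\in M$ to $\psi$. Follow each token of $\mu$ until a normal arc consumes it or the run ends. In the latter case, add a test of its current invariant at the final time. This gives a window containing the initial age of the token. The resulting demand is met by $\mu$, and hence by some $\mu'\in M'$.

Replay the run from $\mu'$, replacing each original token by the token assigned to its window. All arc intervals are respected. Each replacement satisfies the invariant of a place at the end of its stay there, and therefore throughout its stay. Unassigned tokens remain in $P_{inc}$, where they block neither time nor transitions. Since $\psi$ is admissible, it holds at the end.

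Conversely, suppose that $M$ meets a demand that $M'$ does not meet. List its tests with times $t_1\le\dots\le t_L$, respecting the order within each route, and put $t_0=0$. Build a net with the places $P$, some new places, and transitions $\tau_0,\dots,\tau_L$ as follows.

- The transition $\tau_0$ consumes nothing. It marks a new place that inhibits it, so it fires at most once.
- For $e<f$, a new place leads from $\tau_e$ to $\tau_f$. With $d=t_f-t_e$, its outgoing arc has interval $[d,d]$ if $d$ is an integer, and $(\lfloor d\rfloor,\lceil d\rceil)$ otherwise.
- Suppose test $e$ is the $j$-th test of a route through $p_1,\dots,p_n$. Then $\tau_e$ takes a token with interval $I_j$. It takes it from $p_1$ if $j=1$, and from a private copy of $p_j$ otherwise. For $j<n$ it transports the token to the private copy of $p_{j+1}$, and for $j=n$ it consumes it. Each test has its own copy, with the invariant of the original place.
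- The transition $\tau_L$ marks a new place $done$.

Besides the invariants, the routes from $P$ in this net are the chosen routes and their truncations $I_1,\dots,I_{j-1},\iota(p_j)$. Hence the net is a variant. Let
$$\psi=(done\ge1)\wedge\bigwedge_{p\in P\setminus P_{inc}}(p=0).$$
Firing each $\tau_e$ at time $t_e$ shows that $M\models\mathsf{EF}\,\psi$.

Suppose a member of $M'$ also reaches $\psi$. By closure under delay, we may assume that $\tau_0$ fires at time $0$. That member then meets the demand given by the same routes and the actual firing times. These times satisfy the same integer difference inequalities as the $t_e$. By Lemma 4.2, $M'$ meets the original demand, a contradiction. ∎

The testing net is bounded, since each transition fires at most once. We can give it exactly the routes of $N$ by adding the transitions of $N$, blocked by an empty input place. Thus, on symbolic markings closed under delay, $\preceq$ contains every reachability-preserving ordering computed from the routes and $P_{inc}$ alone.

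**Corollary 4.4.** On a bounded TAPN, the forward search with $\preceq$ and without extrapolation terminates and decides $\mathsf{EF}\,\psi$ for every admissible $\psi$.

**Proof.** For each placement, the extrapolation of [8] has finite range and only adds valuations that are tokenwise equivalent to existing ones [8, Lemma 4.1 and Theorem 4.2]. By Lemma 4.1(3), a zone and its extrapolation meet the same demands. So the reachable symbolic markings fall into finitely many $\preceq$-classes, and (S1) gives termination.

A positive answer is correct because successors are exact. Suppose that the answer is NO although $\psi$ is reachable. By (S2) and Theorem 4.3, some member of the final list can reach $\psi$. Choose one that needs the fewest firings. It needs at least one, so it has a successor that needs fewer. That successor lies below a member of the list, which by Theorem 4.3 also needs fewer. This is a contradiction. ∎

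## 5 Separation from Simulation-Based Orderings

Let $\lesssim$ be the greatest *timed simulation* on the markings of a net. Thus $\mu\lesssim\mu'$ means that each delay or transition from $\mu$ can be answered from $\mu'$ by the same delay or transition, with related results. Write $M\lesssim M'$ if every member of $M$ is simulated by some member of $M'$.

A forward search is *simulation-based* if its preorder is contained in $\lesssim$ and its extrapolation satisfies $M\subseteq ext(M)\lesssim M$. This covers the algorithm of [8] and the LU-simulation of [3]. It also covers their combination with renaming and with surplus tokens of any age, even if the renaming depends on the valuation.

Consider the following net. All arcs are normal, and all invariants and omitted intervals are $[0,\infty)$.

| Transition | Consumes from | Produces in |
|---|---|---|
| $a_1$ | $pool$; $q_0$ with $(0,\infty)$ | $q_a$, $p$ |
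| $a_2$ | $q_a$ | $q_0$, $p$ |
| $b_1$ | $pool$; $q_0$ | $q_b$, $p$ |
| $b_2$ | $q_b$ with $(0,\infty)$ | $q_0$, $p$ |
| $stop$ | $q_0$ | $q_1$ |
| $serve$ | $q_1$; $p$ with $[0,1)$ | $q_1$ |
| $drop$ | $q_1$; $p$ with $[1,\infty)$ | $q_1$ |

Start with $n\ge1$ tokens in $pool$ and one in $q_0$. The net performs up to $n$ *rounds* $a_1a_2$ or $b_1b_2$, stops, and then serves or drops the tokens in $p$. It is $(2n+1)$-bounded. We ask the false query $\mathsf{EF}(q_1\ge2)$.

**Theorem 5.1.** For this net and query, and for every search order and every $P_{inc}$:

1. every terminating simulation-based search ends with at least $2^{n-1}$ stored symbolic markings;
2. the search with $\preceq$ makes at most $4(n+1)(2n+1)^2$ insertions.

**Proof.** (1) By (S2) and induction on runs, every reachable marking is simulated by a member of some $M$ in the final list. Each such $M$ was generated along a transition sequence $\pi_M$. By induction on this sequence, every member of $M$ is simulated by a marking that a concrete run reaches along $\pi_M$.

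For $u\in\{a,b\}^n$ with $u_1=a$, perform the rounds given by $u$ and then $stop$. Wait $1/(2n)$ before each $a_1$ and each $b_2$, and nowhere else. Call the resulting marking $\mu_u$, and let $x_1\le\dots\le x_{2n}<1$ be its ages in $p$. It suffices to show that if $\mu_u\lesssim\mu'$ and $\mu'$ is reached along $\pi$, then $\pi$ determines $u$.

Since $\mu_u$ can serve $2n$ tokens, $\pi$ consists of $n$ rounds followed by $stop$. Let $x'_1\le\dots\le x'_{2n}$ be the ages in $p$ of $\mu'$.

- The marking $\mu_u$ can wait $1-x_i$ and drop $2n-i+1$ tokens. Hence $x'_i\ge x_i$.
- It can wait any $d<1-x_i$ and serve $i$ tokens. Hence $x'_i\le x_i$.

So the gaps between consecutive creations of tokens in $p$ agree in the two runs. Let $i\ge2$. If round $i$ of $\pi$ has type $a$, the gap before its first token is positive, which forces $u_i=a$. If it has type $b$, the gap between its two tokens is positive, which forces $u_i=b$. Thus $\pi$ determines $u$.

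(2) The only bounded windows are the windows $[0,r)$ of $p$, with $0<r\le1$. The other windows of $p$ are $[l,\infty)$ with $l\le1$. Elsewhere every window is $[0,\infty)$ or $(0,\infty)$.

Let $M$ be reachable, and let $f$ be the number of its tokens in $p$ whose age has infimum $0$. We claim that a demand with permissible numbers of windows in all places is met by $M$ exactly when at most $f$ of its windows are bounded. This is necessary because the infima are integers.

For sufficiency, assign the bounded windows to the first tokens of $p$, assign the others arbitrarily, and apply (Z2). An upper bound $v(i)<r$ alone is satisfiable, since $v(i)$ has infimum $0$. A lower bound alone is satisfiable by delay. The bounds $v(i)<r$ and $v(j)>0$ are jointly satisfiable by a small delay.

It remains to consider $v(i)<r$ together with $v(j)\ge l$, where $j$ follows $i$ in $p$. The only upper bound in the net is strict. Hence a run leading to $M$ stays valid if the delay before each firing is slightly increased, and then $v(j)>v(i)$. The supremum of $v(j)-v(i)$ over the zone is therefore positive. Being an integer or infinite, it is at least $1>l-r$, so the two bounds do not contradict it. This proves the claim.

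The $\preceq$-class of $M$ is thus determined by the marked control place, the numbers of tokens in $pool$ and $p$, and $f$. The bound follows from (S1). ∎

## 6 Inclusion Checking via DBMs

The difficulty in deciding $\preceq$ lies in matching windows to tokens. We now describe when sorting suffices.

For nonempty intervals, write $J\le K$ if $K$ has no point below all of $J$, and $J$ has no point above all of $K$. This is a partial order. Say that $J$ *surrounds* $K$ if $J$ has both a point below all of $K$ and a point above all of $K$. Two intervals are incomparable exactly when one surrounds the other.

**Lemma 6.1.** If $J\le K$, $x\le y$, $y\in J$ and $x\in K$, then $x\in J$ and $y\in K$. Consequently, if a chain of intervals can be assigned to distinct members of a sorted list of ages, it can be assigned in increasing order.

**Proof.** Some point of $J$ is at most $x$, and $x\le y\in J$, so $x\in J$. The argument for $y$ is symmetric. The consequence follows by removing inversions. ∎

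The lemma shows that, for $P_{inc}=\emptyset$, maximum constants alone cannot give more than [8] obtains from them. Take a net with trivial invariants in which each place $p$ has normal arcs labelled $[mc(p),mc(p)]$ and $(mc(p),\infty)$. The classes of equivalent ages then form a chain of windows. Applying the lemma to the demand formed by the classes of a valuation shows that $\preceq$ and $\sqsubseteq$ coincide on standard symbolic markings.

**Definition (Tameness).** A window of $p$ is *thin* if it surrounds no window of $p$. The place $p$ is *tame* if every window of $p$ is a union of thin windows and, when $p\in P_{inc}$, the window $[0,\infty)$ is thin. Otherwise $p$ is *wild*.

The thin windows of a place form a chain. By Lemma 4.1(4), windows are described by finitely many formulae of linear real arithmetic, with the times as parameters. Tameness is therefore decidable.

Call an interval *two-sided* if it is bounded and does not contain $0$. Only two-sided windows can be surrounded, so a place without them is tame. This applies to every place in Section 5. For closed nets and normal arcs there is an explicit criterion.

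**Proposition 6.2.** Let $p$ be a place of a closed net with no outgoing transport arcs. Let $G$ be the set of its nonempty routes, each of which is a single interval. If $G$ has no two-sided member, then $p$ is tame. Otherwise let $[a,b]$ be a narrowest two-sided member, with $b$ maximal among those. Then $p$ is tame if and only if:

1. $p\notin P_{inc}$;
2. no bounded member of $G$ ends above $b$; and
3. $\iota(p)$ is bounded, or $G$ contains some $[a',\infty)$ with $a'\ge a$.

**Proof.** The windows are the shifts of members of $G$, which gives the first claim.

Assume (1)–(3). Every two-sided window has width at least $b-a$ and ends at or below $b$, so it starts at or below $a$. Hence the shifts of $[a,b]$ are thin, as are the windows $[l,\infty)$ with $l\ge a$. Every bounded window is a union of shifts of $[a,b]$. A window $[l,\infty)$ with $l<a$ is a union of such shifts and of $[a,\infty)$, which is a window by (3). So $p$ is tame.

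If (1) fails, $p$ is wild because $[0,\infty)$ surrounds $[a,b]$. If (2) fails, the bounded members ending above $b$ all have width at least $b-a+1$. Then windows with maximum $b+\frac12$ exist, and all of them surround $[a,b]$. None of them is a union of thin windows. If (3) fails, every window containing $gc+1$ surrounds $[a,b]$, so $\iota(p)$ is not a union of thin windows. ∎

Let $M=(pl,W)$ and $M'=(pl',W')$ be standard. Let $e_p$ be the number of tokens of $M'$ in $p$ minus that of $M$. Giving each token its invariant as a window shows that $M\preceq M'$ requires
$$e_p\ge0\ \text{ for all }p,\qquad e_p=0\ \text{ for }p\notin P_{inc}.\tag{1}$$
Suppose that $i$ is the $n$-th token of $M$ in $p$ and that $J$ is a thin window of $p$. Define its *partner* $h(i,J)$ as the $n$-th token of $M'$ in $p$ if $0\in J$, and as the $(n+e_p)$-th otherwise.

**Lemma 6.3.** Suppose that all places are tame and that (1) holds. Then $M\preceq M'$ if and only if every pair of tokens $i,j$ of $M$ satisfies the following condition.

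> Let $J$ and $K$ be thin windows of $pl(i)$ and $pl(j)$. If these places coincide, require $J\le K$, $J=K$ or $J\ge K$ according as $i$ precedes, equals or follows $j$. If some $v\in W$ has $v(i)\in J$ and $v(j)\in K$, then some $v'\in W'$ has $v'(h(i,J))\in J$ and $v'(h(j,K))\in K$.

**Proof.** Assume the condition, and let $v\in W$ meet a demand. Give each unassigned token the window $[0,\infty)$. Then shrink every window to a thin one containing the age of its token. It suffices to show that $M'$ meets this stronger demand.

By Lemma 6.1, we may assume that $v(i)\in J_i$, where the $J_i$ are nondecreasing within each place. The windows containing $0$ come first, so $i\mapsto h(i,J_i)$ is injective. Any two of the requirements $v'(h(i,J_i))\in J_i$ are jointly satisfiable in $W'$. By (Z2), all of them are.

Conversely, assume $M\preceq M'$, and take $i,j,J,K,v$ as in the condition. Give $J$ to $i$ and $K$ to $j$. Give every other token some thin window containing its age, which exists because the invariant is a union of thin windows. If a token before $i$ in its place has a window greater than $J$, or a token after $i$ has a smaller one, replace that window by $J$. Lemma 6.1 shows that $J$ contains the age of that token. Do the same for $j$ and $K$. Sorting the windows of each place now leaves $J$ and $K$ in the positions of $i$ and $j$.

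Some $v'\in W'$ meets this demand. In each place $p$, add $e_p$ copies of $[0,\infty)$ for its unassigned tokens. When $e_p>0$ these copies are thin, and they fit into the chain just after the windows containing $0$. By Lemma 6.1, $v'$ meets the padded chains in increasing order. This assignment gives $J$ to $h(i,J)$ and $K$ to $h(j,K)$. ∎

**Theorem 6.4.** Fix a net and a set $P_{inc}$ for which all places are tame. For standard symbolic markings with at most $k$ tokens, given by canonical DBMs, $M\preceq M'$ can be decided with $O(k^2)$ arithmetic operations.

**Proof.** Read the order of the tokens from the DBMs and check (1). The condition of Lemma 6.3 for a pair $i,j$ concerns only these tokens and their at most four possible partners. The projections of the zones to these tokens are given by submatrices of bounded size.

By Lemma 4.1(4), the condition is a formula of linear real arithmetic in the entries of these submatrices. Only finitely many formulae occur. They are determined by the places, by the relative positions of the tokens involved, and by which entries are strict or infinite. Eliminate their quantifiers once for the fixed net. Each pair is then checked with a bounded number of operations. ∎

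## 7 Hardness of Inclusion Checking

We first give an upper bound for arbitrary nets. Its propagation step uses closure under maximum, as in [11], and is in the spirit of scheduling unit-time tasks [9].

**Lemma 7.1.** For every fixed net, deciding $\preceq$ on standard symbolic markings is in coNP.

**Proof.** A demand met by $M$ has at most one window per token, and its routes can be taken of length at most $3|P|$. Replacing each time $t$ by $\min(t,gc+1)$ changes no window. If there are $L$ tests, Lemma 4.2 lets us take all times to be multiples of $1/(L+1)$. So a separating demand has polynomial size. It remains to decide in polynomial time whether a standard symbolic marking meets a given demand.

First check the token counts. Consider a place with ages $y_1\le\dots\le y_m$. For each convex hull $U$ of one or two of its demanded windows, let $n_U$ be the number of demanded windows contained in $U$. Every connected component of a union of windows is such a hull. By Hall's theorem, an assignment exists exactly when each $U$ contains at least $n_U$ ages. This is equivalent to the implications
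$$y_i\text{ lies below }U\ \Longrightarrow\ y_{i+n_U}\text{ does not lie above }U\qquad(0\le i\le m).$$
Here the premise is true for $i=0$, and the conclusion is false for $i+n_U>m$. All other premises and conclusions are upper bounds on single ages.

Collect these implications for all places. Whenever a premise holds throughout the current zone, intersect the zone with the conclusion and discard the implication. This loses no solution and takes polynomially many steps. If the zone becomes empty, there is no solution. Otherwise choose, for each remaining implication, a point of the final zone that violates its premise. By (Z1), the maximum of these points lies in the zone. It violates all remaining premises, so it is a solution. If no implication remains, any point is a solution. ∎

For the lower bound, we extract a common pattern from all wild places. In each case, a token that is absent or older than some window can be replaced by one that is younger than that window. In the last case it may instead have to be replaced by a still older token.

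**Lemma 7.2.** Let $p$ be a wild place of a closed net $N$. In some $\lambda N$ there are integers $5\le a\le b<x$, with $x\in\iota(p)$, such that $[a,b]$ is a window of $p$ and one of the following holds for the windows of $p$.

- **(A)** $p\in P_{inc}$.
- **(B)** $p\notin P_{inc}$, and every window containing $x$ contains $a-5$.
- **(C)** $p\notin P_{inc}$, some window has maximum $x$, and every window containing $x$ contains $a-5$ or $x+5$.

**Proof.** It suffices to find real $a,b,x$ for $N$ itself, with some $\theta>0$ in place of $5$. Indeed, the conditions are definable in linear arithmetic with rational coefficients, so they then have a rational solution. Rescaling makes this solution integral with $\theta\ge5$. Since windows are intervals, we can then replace $\theta$ by $5$.

Let $p\in P_{inc}$. If $[0,\infty)$ were thin, every window would be thin and $p$ would be tame. So there is a window $[a,b]$ with $a>0$, which gives (A).

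Now let $p\notin P_{inc}$. A window whose tests have intervals with endpoints $a_j,b_j$ has the endpoints
$$\max\bigl(0,\max_j(a_j-t_j)\bigr)\qquad\text{and}\qquad\min_j(b_j-t_j).$$
By Lemma 4.1(4), the endpoint pairs of bounded windows form a finite union of affine images of closed polyhedra. This set lies in $[0,gc]^2$ and is therefore compact. Likewise, the left endpoints of unbounded windows form a compact set.

Since $p$ is wild, some point $x$ of some window lies in no thin subwindow of it. By compactness, there is an inclusion-minimal subwindow $J$ containing $x$. As $J$ is not thin, it surrounds a window $[a,b]$. So its left endpoint $l$ satisfies $0\le l<a$. If $x\le b$, then $[a,b]$ shifted by $\max(0,a-x)$ would contain $x$ and be a proper subset of $J$. Hence $x>b$.

If $J$ is unbounded, minimality implies that every window containing $x$ contains $l$. This gives (B) with $\theta=a-l$.

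If $J$ is bounded, one of its shifts has maximum $x$. By minimality, no window containing $x$ lies inside $[a,x]$. By compactness, there is a $\theta\in(0,a]$ such that no window containing $x$ lies inside $(a-\theta,x+\theta)$. This gives (C). ∎

**Lemma 7.3.** In a net with a place $p$ satisfying the conclusion of Lemma 7.2, deciding $\preceq$ is coNP-hard, even for standard symbolic markings with all tokens in $p$.

**Proof.** We reduce from validity of a formula $C_1\vee\dots\vee C_{E-1}$ in disjunctive normal form over $X_1,\dots,X_n$, where $E\ge2$. A valuation of the first zone will encode a truth assignment. The second zone will select a term by the number of extra tokens it places below the others.

Put $C_E=C_1$. In cases (A) and (B) put $C_0=C_1$, and in case (C) let $C_0$ be the empty conjunction. Set
$$R=E+1,\qquad H=2nR,\qquad (B_1,B_2,B_3,B_4)=(a-4,\ a-3,\ b-2,\ b-1).$$

*The first symbolic marking.* The symbolic marking $M_0$ has $2H$ *core* tokens. They form groups $(c,i)$ of $R$ tokens each, for $1\le c\le4$ and $1\le i\le n$, listed lexicographically. The tokens of group $(c,i)$ have age $B_c+z_i$ if $c$ is odd, and $B_c+z'_i$ if $c$ is even. The parameters range over
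$$0\le z_i,z'_i\le1,\qquad \max(z_i,z'_i)\le\min(z_{i+1},z'_{i+1}).$$
In cases (B) and (C) there are also $E$ *spare* tokens of age $x$. These conditions define a zone, and the core ages satisfy $v_1\le\dots\le v_{2H}\le b$. Let $M$ be the closure of $M_0$ under delay.

To each literal $\ell$ we attach two groups and a distance.

| Literal $\ell$ | Low group | High group | $d_\ell$ |
|---|---|---|---|
| $X_i$ | $(2,i)$ | $(3,i)$ | $B_3-B_2$ |
| $\neg X_i$ | $(1,i)$ | $(4,i)$ | $B_4-B_1$ |

Let $\alpha_\ell$ be the first index of the low group and $\beta_\ell$ the last index of the high group, so that $\alpha_\ell\le H<\beta_\ell$. Say that $v$ *supports* $\ell$ if $v_{\beta_\ell}-v_{\alpha_\ell}\ge d_\ell$. Thus $v$ supports $X_i$ exactly when $z_i\ge z'_i$, and it supports $\neg X_i$ exactly when $z'_i\ge z_i$.

*The second symbolic marking.* The symbolic marking $M'$ has $m=2H+E$ tokens with ages $y_1\le\dots\le y_m$ in $\iota(p)$, subject to
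$$y_{\beta_\ell+s}-y_{\alpha_\ell+s}\ge d_\ell\qquad(0\le s\le E,\ \ell\in C_s).\tag{2}$$
In case (C) we also require
$$y_m-y_1\ge x-a+5.\tag{3}$$

*Claim.* Let $0\le\sigma\le E$, and let a valuation $v$ of $M_0$ support all literals of $C_\sigma$. Let $y$ be a sorted vector consisting of $\sigma$ copies of $a-5$, the core ages of $v$, and $E-\sigma$ numbers that are at least $x$. Then $y$ satisfies (2).

To prove the claim, take a literal $\ell\in C_s$ with low group $(c,i)$ and high group $(c',i)$. Note that $|s-\sigma|<R$.

- If $s=\sigma$, the inequality says that $v$ supports $\ell$.
- If $s>\sigma$, then $y_{\alpha_\ell+s}$ belongs to the low group, so it is at most $B_c+\max(z_i,z'_i)$. The entry $y_{\beta_\ell+s}$ comes after the high group, so it is at least $B_{c'}+\max(z_i,z'_i)$.
- If $s<\sigma$, then $y_{\beta_\ell+s}$ belongs to the high group, so it is at least $B_{c'}+\min(z_i,z'_i)$. The entry $y_{\alpha_\ell+s}$ comes before the low group, so it is at most $B_c+\min(z_i,z'_i)$.

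Since $d_\ell=B_{c'}-B_c$, the claim follows. Taking $z=z'$, $\sigma=1$ and final entries equal to $x$ shows that $M'$ is nonempty. Both $M$ and $M'$ are standard and can be computed in polynomial time.

*If the formula is valid, then $M\preceq M'$.* Let a valuation $v$ of $M_0$ meet a demand. Make $X_i$ true exactly when $z_i\ge z'_i$. Some term $C_\sigma$ with $1\le\sigma\le E-1$ is true, and $v$ supports its literals. Keep the core tokens with their ages and windows, and proceed as follows.

- In case (A), add $\sigma$ tokens of age $a-5$ and $E-\sigma$ tokens of age $x$.
- In cases (B) and (C), if the windows of all spare tokens contain $a-5$, change the ages of $\sigma$ spare tokens to $a-5$. Then $y_1=a-5$ and $y_m=x$, so (3) holds.
- Otherwise we are in case (C), and the window of some spare token contains $x+5$. Change only that age, to $x+5$. Then (3) holds because $y_1\le a-3$. Here we apply the claim with $\sigma=0$, which is possible since $C_0$ is empty.

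In every case we obtain a member of $M'$ that meets the demand. So $M_0\preceq M'$.

Now suppose that a delayed valuation $v+d$ meets a demand. Then $v$ meets the demand with all windows shifted by $d$, and so does some $y$ in $M'$. The vector $y+d$ meets the original demand. It respects the invariant, because assigned ages lie in windows and unassigned tokens occur only if $p\in P_{inc}$. Hence it belongs to $M'$, and $M\preceq M'$.

*If the formula is not valid, then $M\not\preceq M'$.* Fix a falsifying assignment. Choose $v$ in $M_0$ with
$$\{z_i,z'_i\}=\left\{\frac{2i-1}{2n},\frac{2i}{2n}\right\},$$
where $z_i>z'_i$ exactly when $X_i$ is true. Then $v$ supports only true literals.

Put $w=b-a$. For the core token $t$, demand $[v_t,v_t+w]$ if $t\le H$, and $[v_t-w,v_t]$ if $t>H$. These intervals have width $w$, and their left endpoints are nondecreasing and lie in $[a-4,a]$. They are therefore shifts of $[a,b]$ and form a chain. For each spare token, demand $\iota(p)$ in case (B), and a window with maximum $x$ in case (C). The valuation $v$ meets this demand.

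Suppose that some $y$ in $M'$ meets it too. By Lemma 6.1, there is a strictly increasing map $g$ such that $y_{g(t)}$ lies in the $t$-th core window. Put $s=g(H)-H$, so that $0\le s\le E$. We have $g(t)\le t+s$ for $t\le H$, and $g(t)\ge t+s$ for $t>H$. For every $\ell\in C_s$, (2) now gives
$$d_\ell\ \le\ y_{\beta_\ell+s}-y_{\alpha_\ell+s}\ \le\ y_{g(\beta_\ell)}-y_{g(\alpha_\ell)}\ \le\ v_{\beta_\ell}-v_{\alpha_\ell}.$$
So $C_s$ is true under the falsifying assignment. This is possible only in case (C) with $s=0$.

But then $g(1)=1$, so $y_1\ge a-4$. All $m$ tokens are assigned to windows that end at or below $x$, so $y_m\le x$. This contradicts (3). ∎

These instances do occur in forward searches. To generate a standard symbolic marking with tokens $1,\dots,m$ in $p$, use transitions $\tau_m,\dots,\tau_1,\tau_0$, where $\tau_i$ creates token $i$ for $i\ge1$. For $j>i$, lead a new place from $\tau_j$ to $\tau_i$ whose outgoing interval is the range of $v(j)-v(i)$ over the zone, with $v(0)=0$. Let the two sequences for $M$ and $M'$ compete for one initial token, and block the original transitions by an empty place. The result is a bounded variant of polynomial size, with the same windows on $P$, in which both $M$ and $M'$ are reachable.

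We can now state the dichotomy.

**Theorem 7.4.** Fix a closed TAPN $N$ and a set $P_{inc}$. Consider the problem of deciding $\preceq$ between standard symbolic markings given by canonical DBMs, where the number $k$ of tokens is part of the input.

1. If all places are tame, then for every fixed $\lambda$ the problem for $\lambda N$ can be solved with $O(k^2)$ arithmetic operations.
2. If some place is wild, then for some $\lambda$, depending only on $N$ and $P_{inc}$, the problem for $\lambda N$ is coNP-complete.

It is decidable which case applies.

**Proof.** Tameness is decidable and is unaffected by rescaling. Part 1 is Theorem 6.4. Part 2 follows from Lemmas 7.1, 7.2 and 7.3. ∎

For example, take a net with one place, invariant $[0,\infty)$ and one normal outgoing arc labelled $[5,6]$. Case (A) or (B) holds with $a=5$, $b=6$ and $x=7$, so the problem is coNP-complete without rescaling. With the invariant $[0,6]$, the place is tame by Proposition 6.2.

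## 8 Conclusion

The ordering of [8] can be coarsened to $\preceq$, and no further without information beyond the routes of single tokens and the set $P_{inc}$. The gain can be exponential even against the greatest timed simulation of the net. For a fixed closed net, tameness decides whether the optimum has a quadratic test or becomes coNP-complete after rescaling.

For wild places of nets with strict bounds we have proved only membership in coNP. The constant in the quadratic bound depends on the net, and we have not evaluated the ordering experimentally.

## References

[1] P. A. Abdulla, A. Nylén. Timed Petri nets and BQOs. ICATPN 2001.

[2] P. A. Abdulla, J. Ouaknine, K. Quaas, J. Worrell. Zone-based universality analysis for single-clock timed automata. FSEN 2007.

[3] G. Behrmann, P. Bouyer, K. G. Larsen, R. Pelánek. Lower and upper bounds in zone-based abstractions of timed automata. STTT 8(3), 2006.

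[4] B. Berthomieu, M. Diaz. Modeling and verification of time dependent systems using time Petri nets. IEEE Transactions on Software Engineering 17(3), 1991.

[5] H. Boucheneb, D. Lime, O. H. Roux. On multi-enabledness in time Petri nets. Petri Nets 2013.

[6] P.-A. Bourdil, B. Berthomieu, S. Dal Zilio, F. Vernadat. Symmetry reduction for time Petri net state classes. Science of Computer Programming 132, 2016.

[7] P. Bouyer, B. Srivathsan, V. Vishwanath. Model-checking real-time systems: revisiting the alternating automaton route. arXiv:2501.17576.

[8] A. David, L. Jacobsen, M. Jacobsen, J. Srba. A forward reachability algorithm for bounded timed-arc Petri nets. SSV 2012. arXiv:1211.6194.

[9] M. R. Garey, D. S. Johnson, B. B. Simons, R. E. Tarjan. Scheduling unit-time tasks with arbitrary release times and deadlines. SIAM Journal on Computing 10(2), 1981.

[10] M. Hendriks, G. Behrmann, K. G. Larsen, P. Niebert, F. Vaandrager. Adding symmetry reduction to Uppaal. FORMATS 2003.

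[11] P. Jeavons, M. Cooper. Tractable constraints on ordered domains. Artificial Intelligence 79(2), 1995.

[12] F. Herbreteau, B. Srivathsan, I. Walukiewicz. Better abstractions for timed automata. Information and Computation 251, 2016. arXiv:1110.3705.
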